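# The Cost of Black-Box Risk-Neutral Exploration in Reward-Free Reinforcement Learning with CVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni, Liu and Lai (2024) solve tabular reward-free reinforcement learning for Conditional Value-at-Risk (CVaR), with risk tolerance $\tau$ and accuracy $\epsilon$, by running a risk-neutral exploration algorithm to accuracy of order $\epsilon\tau$. This takes $\tilde O(S^2AH^4/(\epsilon^2\tau^2))$ trajectories. We ask whether a better risk-neutral algorithm can be substituted on the strength of its PAC guarantee alone. Let $\alpha^\star$ be the supremum of the accuracies $\alpha$ such that the data of every $(\alpha,\delta)$-PAC risk-neutral algorithm allow $\epsilon$-optimal CVaR planning with probability $3/4$. For $S,H\ge5$, $A\ge2$, $\tau\le1/2$, $\epsilon\le1/600$ and $\delta\le(34SAH)^{-16}$, we prove

$$c\,\frac{\epsilon\tau}{H}\min\Big\{1,\frac{\ln(1/\delta)}{SH\ln A}\Big\}\le\alpha^\star\le C\,\frac{\epsilon\tau}{H}\min\Big\{1,\frac{\ln(1/\delta)}{S}\Big\}.$$

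The bounds match up to constants when $\ln(1/\delta)\ge SH\ln A$, and also when $H$ and $A$ are fixed. If instead $\delta$ exceeds a constant multiple of $\max\{\epsilon,1/(SH)\}$, no positive accuracy suffices. Under the usual size conditions on $S$ and $H$, a black-box substitution therefore needs $\Omega(S^2AH^5/(\epsilon^2\tau^2))$ trajectories, and cannot even match the original bound.

## 1. Introduction

An agent in reinforcement learning (RL) often has to gather data before it knows what the data will be used for. Reward-free RL (Jin et al., 2020) models this situation: the agent explores once, and must then plan for any reward function. For the expected return, the tabular problem is now well understood. With $S$ states, $A$ actions and horizon $H$, RF-UCRL (Kaufmann et al., 2021) reaches accuracy $\alpha$ with $\tilde O(S^2AH^4/\alpha^2)$ trajectories. RF-Express (Ménard et al., 2021) saves a factor $H$, which is optimal (Ridel & Cohen, 2026).

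When rare bad outcomes matter, the expectation is commonly replaced by CVaR, the mean of the worst $\tau$-fraction of returns. Regret bounds for this objective appear in (Bastani et al., 2022; Wang et al., 2023; Chen, 2026). Its reward-free version was introduced by (Ni et al., 2024), with an upper bound $\tilde O(S^2AH^4/(\epsilon^2\tau^2))$ and a lower bound $\Omega(S^2AH^2/(\epsilon^2\tau))$. Their exploration algorithm is essentially RF-UCRL, and $\tau$ enters only through the stopping threshold $\epsilon\tau/3$.

This suggests a general way to improve their bound: take the best risk-neutral algorithm and request a higher accuracy. Such a black-box reduction works for constrained RL (Miryoosefi & Jin, 2022). A reduction for CVaR is given in (Wang et al., 2025), but it runs the risk-neutral learner in an augmented MDP that depends on the rewards. The closest negative result is that a *model* with correct expected values can be inadequate for risk-sensitive planning (Kastner et al., 2023). That leaves open what can be done with the *data* used to certify the model. We study the following question:

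*Which risk-neutral reward-free guarantee ensures that the collected data suffice for CVaR?*

**Contribution:** We call the required accuracy $\alpha^\star$ the *exchange rate*, and write $L=\ln(1/\delta)$. Assume $S,H\ge5$, $A\ge2$, $\tau\le1/2$, $\epsilon\le1/600$ and $\delta\le1/2$.

1. We construct risk-neutral PAC algorithms whose data defeat every CVaR planner (Theorem 5.1). They show that $\alpha^\star=O(\frac{\epsilon\tau}{H}\min\{1,L/S\})$, and that $\alpha^\star=0$ if $\delta\ge\max\{63/(SH),900\epsilon\}$.
2. For $\delta\le(34SAH)^{-16}$, we prove that accuracy of order $\frac{\epsilon\tau}{H}\min\{1,L/(SH\ln A)\}$ suffices for *every* risk-neutral algorithm (Theorem 4.6). The planner of (Ni et al., 2024) achieves this unchanged.
3. Under the usual size conditions, the best sample complexity obtainable by such a substitution lies between $\Omega(S^2AH^5/(\epsilon^2\tau^2))$ and $\tilde O(S^2AH^6/(\epsilon^2\tau^2))$ (Corollary 5.2). In particular, the factor $\tau^{-2}$ cannot be removed in this way.

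These results concern one run of an algorithm on the given MDP, with only its PAC guarantee assumed. They do not limit the direct analysis of a particular algorithm.

**Challenges:** 1). A counterexample must be PAC on all MDPs, including those that misbehave exactly where it does not look. We combine random spot checks with MDPs in which an unchecked transition can cause little risk-neutral regret. 2). For the positive result, we know nothing about the sampling rule, and the risk-neutral planner may ignore the empirical model. The usual change-of-measure arguments bound expected visit counts (Kaufmann et al., 2016; Al-Marjani et al., 2023). We need to control the realized counts in many directions at once.

**Outline:** Sections 2 and 3 set up the problem. Section 4 gives the positive result, Section 5 gives the lower bound, and Section 6 concludes. The appendices contain the full proofs.

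## 2. Preliminaries

We consider a tabular MDP with $S,A,H\ge2$ and a fixed initial state $s_1$. A *row* is a triple $z=(h,s,a)$ with $h<H$, and $P_z$ is the law of the next state. Along a trajectory, $z_h=(h,s_h,a_h)$. Rewards $r_h(s,a)\in[0,1]$ are deterministic, and the return is $R=\sum_{h=1}^Hr_h(s_h,a_h)$. Policies may be randomized and history-dependent.

For $\tau\in(0,1]$,

$$\mathrm{CVaR}_\tau(R)=\sup_b\big\{b-\tau^{-1}\mathbb E(b-R)^+\big\}.\tag{1}$$

Every $\tau$-quantile of $R$ attains the supremum (Rockafellar & Uryasev, 2000). As a supremum of affine functions, CVaR is convex in the law of $R$. At $\tau=1$ it is the mean. We write $\mathrm{CVaR}^\pi_\tau(r)$ for the value of a policy and $\mathrm{CVaR}^\star_\tau(r)$ for the optimum.

**Reward-Free RL:** An *explorer* adaptively collects trajectories without rewards, and stops almost surely under every kernel. Its *transcript* consists of all its trajectories and its random seed. A *planner* is a possibly randomized map from a transcript and a reward function to a policy. Let $n_z$ be the final number of visits to $z$, and let $\hat P_z$ be the empirical next-state law, taken uniform if $n_z=0$.

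**Plug-In Planning:** The planner of (Ni et al., 2024, Algorithms 2 and 3) tracks a budget $b\in[0,H]$. It computes $\hat V_H(s,b)=\min_a(b-r_H(s,a))^+$ and

$$\hat V_h(s,b)=\min_a\hat P_{h,s,a}\hat V_{h+1}\big(\cdot,(b-r_h(s,a))^+\big).\tag{2}$$

Its output $\hat\rho$ acts greedily, starting from a budget $\hat b$ that maximizes $b-\hat V_1(s_1,b)/\tau$. With $P$ in place of $\hat P$, the recursion defines $V^\star$, and $\mathrm{CVaR}^\star_\tau(r)=\max_{b\in[0,H]}\{b-V_1^\star(s_1,b)/\tau\}$ (Bäuerle & Ott, 2011; Wang et al., 2023).

## 3. Problem Statement

**Definition 3.1.** (PAC explorer) An explorer is *$(\epsilon,\delta)$-PAC at level $\tau$* if it has a planner whose outputs $\hat\pi_r$ satisfy, for every kernel $P$,

$$\Pr\nolimits_P\big(\forall r:\ \mathrm{CVaR}^\star_\tau(r)-\mathrm{CVaR}^{\hat\pi_r}_\tau(r)\le\epsilon\big)\ge1-\delta.$$

Level $1$ is the risk-neutral case.

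**Definition 3.2.** (Exchange rate) Fix $S,A,H,\epsilon,\tau$. A pair $(\alpha,\delta)$ is *sufficient* if every explorer that is $(\alpha,\delta)$-PAC at level $1$ is $(\epsilon,1/4)$-PAC at level $\tau$. For a given $\delta$, the *exchange rate* $\alpha^\star$ is the supremum of the sufficient $\alpha>0$, or $0$ if there are none.

The CVaR planner may be tailored to the explorer and has no computational limit. The position of the quantifier over $r$ does not affect our bounds on $\alpha^\star$: the positive result uses its hypothesis for one reward at a time, and each counterexample fails on one fixed reward.

## 4. Main Results

Throughout this section, fix a kernel $P$ and an explorer that is $(\alpha,\delta)$-PAC at level $1$. We first show that its empirical kernel must be accurate, and then pass to CVaR.

**Notation:** A *cut* is a sequence $\Phi=(\Phi_2,\dots,\Phi_H)$ of sets of states. For $z=(h,s,a)$, write $P_z(\Phi)=P_z(\Phi_{h+1})$ and

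$$e^\Phi_z=|\hat P_z(\Phi)-P_z(\Phi)|.$$

To *shift* row $z$ by $u$ along $\Phi$ is to change this mass to $P_z(\Phi)+u$, keeping the conditional laws on $\Phi_{h+1}$ and on its complement. An undefined conditional law is taken uniform. The shifted row is at total variation distance $|u|$ from $P_z$.

### 4.1. Exploration Phase

**Definition 4.1.** For a function $f\ge0$ on rows, set $N_H^f=U_H^f=0$ and, with $z=(h,s,a)$,

$$N_h^f(s)=\max_a\{f_z+P_zN^f_{h+1}\},\qquad U_h^f(s)=\min\big\{1,\max_a\{f_z+P_zU^f_{h+1}\}\big\}.$$

Write $N(f)=N_1^f(s_1)$ and $U(f)=U_1^f(s_1)$. Call $f$ *tame* if, for every $(h,s)$, we have $N_h^f(s)\le1$ and at most one action has $f_{h,s,a}>0$.

Thus $N(f)=\max_\pi\mathbb E_P^\pi\sum_hf_{z_h}$, and $f\mapsto N(|f|)$ is a monotone seminorm. A nonnegative function below a tame function is tame. The clipped recursion for $U$ has the form used in (Kaufmann et al., 2021).

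The first lemma describes changes of the kernel that a risk-neutral planner has to notice. It uses potential-based reward shaping (Ng et al., 1999).

**Lemma 4.2.** *Let $t$ be tame with $N(t)>12\alpha$. Let $Q$ be obtained from $P$ by shifting each row $z$ by $t_z$ along a common cut. Then there is a reward function for which no policy is $\alpha$-optimal in expectation under both $P$ and $Q$.*

*Proof.* See Appendix A.1. □

To measure the information collected about such a change, define

$$v_z=\tfrac12\Big(1-\sum_{s'}P_z(s')^2\Big),\qquad\psi_z(u)=\frac{u^2}{v_z+u},\qquad I(t)=\sum_zn_z\psi_z(t_z),$$

with $\psi_z(0)=0$. The quantity $I(t)$ does not depend on a cut, so one lower bound on it serves all cuts.

**Lemma 4.3.** *If $t$ is tame and $N(t)\ge200\alpha$, then $\Pr_P(I(t)\le L/2)\le2\delta^{1/4}$.*

*Proof.* See Appendix A.2. □

**Theorem 4.4.** *(Accuracy of the empirical kernel) Suppose $\delta\le(34SAH)^{-16}$, and let $\Gamma=1+16SH\ln(34A)/L$. With probability at least $1-\delta^{1/16}$,*

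$$\max_\Phi U(e^\Phi)\le3000\,\alpha\Gamma.$$

*Proof.* See Appendix A.3. □

### 4.2. Planning Phase

The function $\hat V_h(s,\cdot)$ is nondecreasing and $1$-Lipschitz. Its derivative in the budget is therefore an average of indicators of sets of states, and errors on cuts control all budgets together.

**Lemma 4.5.** *For every $r$ and every $\tau\in(0,1]$,*

$$\mathrm{CVaR}^\star_\tau(r)-\mathrm{CVaR}^{\hat\rho}_\tau(r)\le\frac{4H}\tau\max_\Phi U(e^\Phi).$$

*Proof.* See Appendix B. □

**Theorem 4.6.** *(Black-box transfer) Suppose $\delta\le(34SAH)^{-16}$. Run any explorer that is $(\alpha,\delta)$-PAC at level $1$, and apply the plug-in planner. With probability at least $1-\delta^{1/16}$, for all $r$ and all $\tau\in(0,1]$,*

$$\mathrm{CVaR}^\star_\tau(r)-\mathrm{CVaR}^{\hat\rho}_\tau(r)\le\frac{12000\,H\alpha}{\tau}\Big(1+\frac{16SH\ln(34A)}{L}\Big).$$

*In particular, $\alpha^\star\ge c\,\frac{\epsilon\tau}{H}\min\{1,L/(SH\ln A)\}$ for a universal $c>0$.*

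*Proof.* Combine Theorem 4.4 with Lemma 4.5, and note that $\delta^{1/16}<1/4$. □

The event in Theorem 4.6 does not depend on $\tau$. Reuse of one dataset across risk tolerances (Ni et al., 2024, Proposition 4.10) is therefore available for every such explorer, at the accuracy above.

## 5. Lower Bound

We now show that the losses in accuracy and confidence cannot be avoided by a better planner.

**Theorem 5.1.** *Let $S,H\ge5$, $A\ge2$, $\tau\le1/2$, $\epsilon\le1/600$ and $\delta\le1/2$. Suppose that one of the following holds:*

- *(a) $\alpha\ge52\,\epsilon\tau/(H-4)$;*
- *(b) $\alpha\ge5000\,\epsilon\tau\log_2(2/\delta)/(SH)$;*
- *(c) $\delta\ge\max\{63/(SH),\,900\epsilon\}$, with $\alpha>0$ arbitrary.*

*Then there are an explorer and a reward function $r^\circ$ with the following properties. The explorer is $(\alpha,\delta)$-PAC at level $1$, and its number of trajectories is polynomial in $S,A,H,1/\alpha,1/(\epsilon\tau)$ and $L$. For every planner, there is a kernel under which the output for $r^\circ$ has $\mathrm{CVaR}_\tau$ suboptimality greater than $\epsilon$ with probability at least $0.49$.*

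*Consequently, $\alpha^\star\le C\,\frac{\epsilon\tau}H\min\{1,L/S\}$ for a universal $C$, and $\alpha^\star=0$ in case (c).*

*Proof Sketch.* The full proof is in Appendix C. Each explorer tests whether the MDP belongs to a prescribed family while avoiding certain actions. It stops if the test passes, and otherwise runs RF-UCRL. As in (Ni et al., 2024, Lemma C.1), the unknown part lies on a rare branch whose effect CVaR magnifies by $1/\tau$.

For (a), one transition is never sampled. Whatever it does, a risk-neutral planner loses at most $2$ per visit to its state. However, this transition changes the mass of the lower tail, which decides a separate CVaR choice with stakes of order $H$.

For (b) and (c), the MDP contains up to order $SH$ optional lotteries. Each pays two rewards that either cancel or reinforce each other. The two types have the same marginals and are interchangeable for every risk-neutral task. The explorer checks a random subset, in the manner of a spot-checker (Ergün et al., 2000). This certifies that almost all lotteries have one of the two types, but reveals nothing about the types of the unchecked ones. A CVaR planner needs those types. □

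**Corollary 5.2.** *Let $S,A,H,\tau,\epsilon$ be as in Theorem 5.1, with $S\ge C\log_2A$ and $H\ge C\log_2S+1$ for a suitable universal $C$. If $(\alpha,\delta)$ is sufficient and $\delta\le1/2$, then every explorer that is $(\alpha,\delta)$-PAC at level $1$ collects*

$$\Omega\Big(\frac{S^2AH^5}{\epsilon^2\tau^2}\Big)$$

*trajectories in expectation on some MDP. Conversely, some sufficient pair can be met with $\tilde O(S^2AH^6/(\epsilon^2\tau^2))$ trajectories.*

*Proof.* We use (Ridel & Cohen, 2026, Proposition 3.2). For $A\ge2$, $S\ge C\log_2A$, $H\ge C\log_2S$ and $\alpha\le\min\{1/5,H/48\}$, it states that risk-neutral reward-free exploration with success probability $1/2$ needs $\Omega(S^2AH^3/\alpha^2)$ expected trajectories. Apply it with horizon $H-1$, using our first step to draw its initial state. By Theorem 5.1(a), $\alpha<52\epsilon\tau/(H-4)$, which is in the required range and gives the first claim.

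RF-Express, cut off at its sample bound, is $(\alpha,\delta)$-PAC at level $1$ with $\tilde O(SAH^3(S+L)/\alpha^2)$ trajectories for $\alpha\le1$ (Ménard et al., 2021, Theorem 1). Take $L$ to be a large multiple of $SH\ln A$ and $\alpha$ a small multiple of $\epsilon\tau/H$, and use Theorem 4.6. □

## 6. Conclusion

A risk-neutral reward-free guarantee of high enough confidence always implies a CVaR guarantee. In the parameter range of Theorem 5.1, the best exchange rate over all confidence levels is $\Theta(\epsilon\tau/H)$. The better rate $\epsilon\tau$ of (Ni et al., 2024) thus depends on properties of their algorithm beyond its PAC guarantee. For $L<SH\ln A$, our two bounds differ by a factor of order at most $H\ln A$. We have not closed this gap, nor located the exact confidence level at which $\alpha^\star$ becomes positive.

## A. Proof of Exploration Phase

### A.1. Proof of Lemma 4.2

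Let $\Phi$ be the cut, and put $\Phi_1=\emptyset$. For $z=(h,s,a)$ define

$$r_h(s,a)=\frac12\Big(1-\mathbf 1\{s\in\Phi_h\}+\frac{P_z(\Phi)+Q_z(\Phi)}2\Big),$$

omitting the last term when $h=H$. These rewards lie in $[0,1]$. Pair the last term at step $h$ with the indicator at step $h+1$. For every policy $\pi$, with $T=\sum_{h<H}t_{z_h}$, this gives

$$\mathbb E_P^\pi R=\frac H2+\frac14\mathbb E_P^\pi T,\qquad\mathbb E_Q^\pi R=\frac H2-\frac14\mathbb E_Q^\pi T.$$

Since $A\ge2$ and $t$ is tame, every state has an action with $t_z=0$. The optimal value under $Q$ is therefore $H/2$. If $\pi$ is $\alpha$-optimal under both kernels, then

$$\mathbb E_Q^\pi T\le4\alpha,\qquad\mathbb E_P^\pi T\ge N(t)-4\alpha.$$

By tameness, the expected remaining part of $T$ under $P$ lies in $[0,1]$ after any history. Replace $P$ by $Q$ one step at a time, starting with step $1$. The replacement at step $h$ changes the expectation of $T$ by at most $\mathbb E_Q^\pi\mathrm{TV}(P_{z_h},Q_{z_h})=\mathbb E_Q^\pi t_{z_h}$. Hence $\mathbb E_P^\pi T\le2\mathbb E_Q^\pi T\le8\alpha$. This gives $N(t)\le12\alpha$, a contradiction. □

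### A.2. Proof of Lemma 4.3

For a cut $\Phi$, write $p_z=P_z(\Phi)$. Let $X,X'$ be independent draws from $P_z$. Then $2v_z=\Pr(X\ne X')$, while $2p_z(1-p_z)$ is the probability that $\Phi_{h+1}$ separates $X$ from $X'$. Thus

$$p_z(1-p_z)\le v_z.\tag{3}$$

Choose each $\Phi_h$ uniformly among the nonempty proper sets of states. Two distinct states are separated with probability at least $1/2$, so $\mathbb E_\Phi\,p_z(1-p_z)\ge v_z/2$. Set

$$\lambda_z=\mathbf 1\{p_z\le1/2\}\,\frac{p_z(1-p_z)}{v_z},\qquad t'_z=\frac{\lambda_zt_z}4,$$

where the ratio is read as $1$ if $v_z=0$. We have $0\le\lambda_z\le1$, and symmetry under complementation gives $\mathbb E_\Phi\lambda_z\ge1/4$. By convexity and monotonicity, $\mathbb E_\Phi N(t')\ge N(t)/16>12\alpha$.

Fix a cut with $N(t')>12\alpha$. Let $Q$ shift each row by $t'_z$ along it, and let $r$ be the reward from Lemma 4.2. If $t'_z>0$, then $q_z=p_z+t'_z$ lies in $(0,3/4]$ and $p_z\ge\lambda_zv_z$. Hence $P_z\ll Q_z$ and

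$$\chi^2(P_z\|Q_z)=\frac{(t'_z)^2}{q_z(1-q_z)}\le\frac{4(t'_z)^2}{\lambda_zv_z+t'_z}=\frac{\lambda_zt_z^2}{4v_z+t_z}\le\psi_z(t_z).$$

Let $\Lambda$ be the product of $P_z(s')/Q_z(s')$ over the observed transitions. As transitions are observed, $\Lambda^2\prod_z(1+\chi^2(P_z\|Q_z))^{-n_z}$ is a nonnegative $Q$-martingale starting at $1$. At the stopping time, therefore, $\mathbb E_Q[\Lambda^2e^{-I(t)}]\le1$.

Let $F$ be the event that $I(t)\le L/2$ and the risk-neutral planner's output for $r$ is $\alpha$-optimal under $P$. On $F$ this output is not $\alpha$-optimal under $Q$, so $\Pr_Q(F)\le\delta$. By Cauchy–Schwarz,

$$\Pr\nolimits_P(F)=\mathbb E_Q[\Lambda\mathbf 1_F]\le(\delta e^{L/2})^{1/2}=\delta^{1/4}.$$

The planner fails under $P$ with probability at most $\delta$, which completes the proof. □

### A.3. Proof of Theorem 4.4

Let $d=S(H-1)$ and $k=\lfloor L/(8\ln(34A))\rfloor$. The assumption on $\delta$ gives $k\ge L/(16\ln(34A))\ge1$. Partition the $d$ pairs $(h,s)$ into $J=\lceil d/k\rceil\le\Gamma$ blocks of size at most $k$. Put $x=600\alpha$.

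**Step 1: information in each block.** For each block $B$, take the family $\mathcal T_B$ of Lemma D.2. It has at most $(34A)^k\le\delta^{-1/8}$ members. Let $\mathcal G$ be the event that $I(t)>L/2$ for all $B$ and all $t\in\mathcal T_B$. Lemma 4.3 gives

$$\Pr\nolimits_P(\mathcal G^c)\le2SH\delta^{1/8}.$$

**Step 2: a large error dominates many test functions.** Suppose that $\mathcal G$ holds and $U(e^\Phi)\ge5Jx$ for some cut $\Phi$. Lemma D.1 gives a tame $\gamma\le e^\Phi$ with $N(\gamma)\ge5Jx$. Let $\gamma^B$ be its restriction to block $B$. By the triangle inequality, $\sum_B\lfloor N(\gamma^B)/x\rfloor\ge4J$. Choose integers $0\le c_B\le N(\gamma^B)/x$ with $\sum_Bc_B=4J$.

If $c_B\ge1$, the tame function $x\gamma^B/N(\gamma^B)$ dominates some $t^B\in\mathcal T_B$. Put $u=\sum_Bc_Bt^B$. The blocks are disjoint, and $\psi_z(cy)\ge c\psi_z(y)$ for $c\ge1$. Therefore

$$u\le e^\Phi,\qquad I(u)\ge\sum_Bc_BI(t^B)\ge2JL.$$

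**Step 3: a large likelihood ratio.** Write $p_z=P_z(\Phi)$ and $\hat p_z=\hat P_z(\Phi)$. On the support of $u$, let $\sigma_z$ be the sign of $\hat p_z-p_z$. Let $Q$ shift each row by $\sigma_zu_z$ along $\Phi$. Then $q_z=Q_z(\Phi)$ lies between $p_z$ and $\hat p_z$, so $Q$ is a kernel.

Consider a row with $n_z>0$ and $u_z>0$. Almost surely $0<p_z<1$, since otherwise its error would be zero. Its contribution to the log-likelihood ratio of $Q$ against $P$ is

$$n_z\Big(\hat p_z\ln\frac{q_z}{p_z}+(1-\hat p_z)\ln\frac{1-q_z}{1-p_z}\Big)\ge n_z\,\mathrm{kl}(q_z,p_z).$$

Indeed, equality holds at $\hat p_z=q_z$, and the left side increases as $\hat p_z$ moves further from $p_z$. By (3), $y(1-y)\le v_z+u_z$ for $y$ between $p_z$ and $q_z$. Thus

$$\mathrm{kl}(q_z,p_z)=\int_{p_z}^{q_z}\frac{q_z-y}{y(1-y)}\,dy\ge\frac{\psi_z(u_z)}2.$$

The likelihood ratio of $Q$ against $P$ is therefore at least $e^{I(u)/2}\ge e^{JL}$.

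**Step 4: counting.** The kernel $Q$ is determined by $\Phi$, the signs, the functions $t^B$ and the integers $c_B$. It belongs to a deterministic family of size at most

$$2^d\cdot2^d\cdot(34A)^d\cdot2^{5J}\le e^{JL/2},$$

where we used $d\le Jk$ and $L\ge14$. For each fixed $Q$, the likelihood ratio is a nonnegative $P$-supermartingale starting at $1$. It reaches $e^{JL}$ with probability at most $e^{-JL}$. The situation of Step 2 thus has probability at most $e^{-JL/2}\le\delta^{1/2}$.

Finally, $2SH\delta^{1/8}+\delta^{1/2}\le\delta^{1/16}$ and $5Jx\le3000\alpha\Gamma$. □

## B. Proof of Planning Phase

We prove Lemma 4.5. By induction in (2), $\hat V_h(s,\cdot)$ is nondecreasing, $1$-Lipschitz and zero at $0$. Hence $\hat V_h(s,b)=\int_0^b\nu_h(s,y)\,dy$ with $0\le\nu_h\le1$.

Independently for each $h$, draw $(y_h,\omega_h)$ uniformly from $[0,H]\times[0,1]$ and set $\Phi_h=\{s:\nu_h(s,y_h)>\omega_h\}$. Let $\bar e=\mathbb E_\Phi e^\Phi$. Since $\hat V_h(s,b)=H\,\mathbb E[\mathbf 1\{y_h\le b\}\mathbf 1\{s\in\Phi_h\}]$, every row $z=(h,s,a)$ and every budget satisfy

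$$|(\hat P_z-P_z)\hat V_{h+1}(\cdot,b)|\le H\bar e_z.\tag{4}$$

Lemma D.3 gives $U(\bar e)\le2\max_\Phi U(e^\Phi)$.

Let $V_h^{\hat\rho}(s,b)$ be the expected final budget of the greedy rule under $P$. We claim that

$$V_h^{\hat\rho}(s,b)-\hat V_h(s,b)\le HU_h^{\bar e}(s),\qquad\hat V_h(s,b)-V_h^\star(s,b)\le HU_h^{\bar e}(s).$$

Both differences vanish at $h=H$ and never exceed $H$. For $h<H$, evaluate the first at the action of $\hat\rho$, and bound the second using an action optimal for $V^\star$. By (4) and induction, each is at most $H\max_a\{\bar e_z+P_zU^{\bar e}_{h+1}\}$. This proves the claim.

By (1) and the choice of $\hat b$,

$$\mathrm{CVaR}^{\hat\rho}_\tau(r)\ge\max_b\Big\{b-\frac{\hat V_1(s_1,b)}\tau\Big\}-\frac{HU(\bar e)}\tau\ge\mathrm{CVaR}^\star_\tau(r)-\frac{2HU(\bar e)}\tau.\qquad\square$$

## C. Proof of Lower Bound

### C.1. Testing Explorers

Both constructions specify a finite family of *template* kernels and a set of *forbidden* rows, all with action $2$. Let $\pi^\circ$ choose uniformly among the actions that are not forbidden. The set $\mathcal Z$ of rows that $\pi^\circ$ visits with positive probability will be the same for all templates. Let $p_0$ be the least such probability, and put $\zeta=\alpha/(4H^2)$.

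The explorer runs $\pi^\circ$ for $n$ episodes. It *accepts* and stops if every $z\in\mathcal Z$ has $n_z\ge np_0/2$, and some template is within $\zeta/2$ of $\hat P$ in total variation on every row of $\mathcal Z$. Otherwise it runs, on fresh episodes, an explorer that is $(\alpha,\delta/4)$-PAC at level $1$, and uses that explorer's planner. RF-UCRL, cut off at its polynomial sample bound, is such an explorer (Kaufmann et al., 2021).

By Hoeffding's inequality, the first $i$ samples of a row have total variation error above $\zeta/2$ with probability at most $2^Se^{-i\zeta^2/2}$. Sum this over the rows and over $i\ge np_0/2$, and apply a Chernoff bound to the counts. For some $n$ polynomial in $S,A,H,1/p_0,1/\zeta$ and $L$, we obtain:

- **(T1)** Under every template, the explorer accepts with probability at least $0.99$.
- **(T2)** Under every $P$, the probability of accepting when no template is within $\zeta$ of $P$ on all of $\mathcal Z$ is at most $\delta/4$.

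If two kernels are within $\zeta$ on every row, each policy's expected returns under them differ by at most $H^2\zeta=\alpha/4$. Hence:

- **(T3)** A policy that is $\alpha/2$-optimal in expectation under one of these kernels is $\alpha$-optimal under the other.

In both constructions, $1/p_0$ is polynomial in $S,A,H$ and $1/(\epsilon\tau)$.

### C.2. Proof of Theorem 5.1(a)

**Templates.** Put $\ell=H-4$, $m=13\epsilon\tau/\ell\le\tau/3$ and $p=\tau/(4-2\tau)\le\tau/3$. Name four states $0,g,x,y$. State $0$ is absorbing from step $2$, and all states are absorbing from step $5$. There are two templates, indexed by $\theta=\pm$.

1. At step $1$, every action leads to $x$ with probability $m$, to $0$ with probability $(\tau-m)/2$, and otherwise to $g$.
2. At step $2$, state $g$ leads to a uniformly random state other than $0$. At $x$, action $2$ leads to $g$ if $\theta=+$ and to $0$ if $\theta=-$. The other actions at $x$ lead to $0$.
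3. At step $3$, every state other than $0$ leads to $g$.
4. At step $4$ in $g$, action $2$ is *risky*: it leads to $0$ with probability $p$, and otherwise to $g$. The other actions are *safe* and lead to $y$.

Unspecified rows lead to $0$. The only forbidden row is $(2,x,2)$.

**The explorer is PAC at level 1.** By (T2) and (T3), it suffices to give a policy that is $\alpha/2$-optimal for every kernel $P'$ agreeing with the templates on $\mathcal Z$. All rows at step $3$ belong to $\mathcal Z$. The forbidden row is therefore the only reachable row of $P'$ outside $\mathcal Z$.

From step $3$ on, act optimally for the known dynamics. At steps $1$ and $2$, maximize the immediate reward, except in $x$ at step $2$. There, let $G$ and $B$ be the optimal values of $g$ and $0$ at step $4$. Choose action $2$ if $G\ge B$, and action $1$ otherwise.

Only this last choice can be suboptimal. The value of action $2$ lies in $[\min(G,B),\max(G,B)+2]$, and every other action has value in $[B,B+2]$. The choice loses at most $2$. The total loss is at most $2m\le\alpha/2$.

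**CVaR planning fails.** At steps $5,\dots,H$, let $r^\circ$ be $1$ in $g$ and $1/2$ in $y$. All other rewards are zero. If action $2$ is used at $x$, the probability of being in $0$ at step $4$ is $\beta_\pm=(\tau\mp m)/2$. For such a probability $\beta$, the always-safe and always-risky choices have CVaR

$$C_{\rm s}(\beta)=\frac\ell2\Big(1-\frac\beta\tau\Big),\qquad C_{\rm r}(\beta)=\ell\Big(1-\frac{\beta+(1-\beta)p}\tau\Big).$$

These formulas apply because $\beta_\pm+p\le\tau$. The choice of $p$ gives $C_{\rm r}(\beta)-C_{\rm s}(\beta)=\frac\ell\tau(\frac12-p)(\frac\tau2-\beta)$. At $\beta_\pm$ this equals $\pm\Delta$, where $\Delta\ge\ell m/(6\tau)>2\epsilon$.

Fix any policy. Let $\lambda$ be its probability of taking the risky action given $s_2=g$, which does not depend on $\theta$. Its return law is a mixture, with weights $\lambda$ and $1-\lambda$, of the laws obtained by making all episodes with $s_2=g$ risky or all of them safe.

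Under $\theta=-$, these two laws have CVaR $C_{\rm r}(\beta_-)$ and $C_{\rm s}(\beta_-)$. By convexity, the policy loses at least $\lambda\Delta$.

Under $\theta=+$, the first law has CVaR at most the optimum. The second has mass at least $\beta_+$ at zero, and mass at most $m\le1-\tau$ above $\ell/2$. Its CVaR is thus at most $C_{\rm s}(\beta_+)$, and the policy loses at least $(1-\lambda)\Delta$.

Every policy therefore loses more than $\epsilon$ under one template. The test transcript has the same law under both. For uniform $\theta$, (T1) gives failure probability at least $0.99/2$, so this also holds for one fixed $\theta$. □

### C.3. Proof of Theorem 5.1(b) and (c)

**Templates.** Let $K=\lfloor(S-1)/2\rfloor$ and $D_0=K\lfloor H/4\rfloor$, so that $D_0\ge\max\{2,SH/21\}$. We will choose integers $1\le j<D\le D_0$ with

$$\epsilon D/j\le1/300.\tag{5}$$

Put $m=12\epsilon\tau/j$ and $q=Dm$. Then $q\le\tau/25\le1/50$.

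Name states $0=s_1$ and $i^+,i^-$ for $1\le i\le K$. Divide the horizon into $\lfloor H/4\rfloor$ rounds of four steps, followed by at most three idle steps. Place $D$ *lotteries* in the rounds, with at most $K$ per round and distinct labels $i$ within each round. A template assigns a sign $\theta=\pm1$ to each lottery. A round proceeds as follows.

1. From $0$, under any action, each lottery $i$ of the round is *drawn* with probability $m$, which leads to $i^+$. Otherwise the state remains $0$.
2. At $i^+$, action $2$ *enters* the lottery and leads to $i^c$ for a uniform sign $c$. The other actions *decline* and lead to $0$.
3. At $i^c$, every action leads to $1^{c\theta}$, where $\theta$ is the lottery's sign. At $0$, action $2$ is a *probe* and leads to a uniformly random state.
4. Every state and action lead to $0$.

Unspecified rows lead to $0$. The rows of a lottery are its entry row and its rows at the third step. Call a row *public* if it can be visited without entering any lottery. Because of the probe, all rows at the fourth step of each round are public.

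The explorer picks a uniformly random set of $j$ lotteries, called *hidden*. It forbids their entry rows and proceeds as in Appendix C.1. The set $\mathcal Z$ consists of the public rows and the rows of the lotteries that are not hidden.

**The explorer is PAC at level 1.** On acceptance, the planner acts greedily for the optimal action values of the template with all signs $+1$. This policy is optimal under every template. Indeed, the action at the third step of a lottery affects only the immediate reward, and entering leads to a uniform state in $\{1^+,1^-\}$ for either sign.

Fix an arbitrary kernel $P$. Call a lottery *sound* if, for one of the two signs, all its rows are within $\zeta$ of the template rows. Let $k$ be the number of unsound lotteries, which depends only on $P$. Outside the exceptional event in (T2), acceptance implies that the public rows are within $\zeta$ of the template rows and that all unsound lotteries are hidden. The latter event has probability at most $(j/D)^k$.

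Form $P'$ by replacing the public rows and the rows of sound lotteries with their template values. Under $P'$, every round starts at $0$, whatever happened earlier, so regret adds over rounds. The planner's policy is optimal within a round unless an unsound lottery is drawn, in which case it loses at most $3$. Its total loss is at most $3km$. By (T3), it is $\alpha$-optimal under $P$ for all rewards if $k\le\alpha/(6m)$.

The test and the fallback each fail with probability at most $\delta/4$. The explorer is therefore $(\alpha,\delta)$-PAC provided that

$$(j/D)^{\lfloor\alpha/(6m)\rfloor+1}\le\delta/2.\tag{6}$$

**CVaR planning fails.** Let $r^\circ$ be $1/2$, with the following exceptions. Declining pays $1/4$, and probing pays $0$. State $i^c$ at the third step and state $1^c$ at the fourth step pay $(1+c)/2$.

Give each round a score: $0$ if no lottery is drawn, $-1/4$ if one is declined, and $c(1+\theta)/2$ if one is entered. Let $Y$ be the total score. Then $R\le H/2+Y$, with equality for policies that never probe. Since $\Pr(Y\ne0)\le q\le\min\{\tau,1-\tau\}$, zero is a $\tau$-quantile of $Y$. Hence

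$$\mathrm{CVaR}_\tau(R)\le H/2-\tau^{-1}\mathbb E(-Y)^+,\tag{7}$$

again with equality for policies that never probe.

Fix a policy $\pi$ and a template. For a hidden lottery $\iota$, let $E_\iota$ be the event that it is the only lottery drawn in the episode. Draws are independent across rounds and unaffected by actions, so $\Pr(E_\iota)\ge m(1-q)$. Let $\lambda_\iota$ be the probability that $\pi$ enters given $E_\iota$. It does not depend on the signs. Define $w_\iota=\lambda_\iota$ if $\theta_\iota=+1$, and $w_\iota=1-\lambda_\iota$ otherwise.

Compare $\pi$ with a policy $\pi'$ that knows the template. It never probes, and it enters a hidden lottery exactly when its sign is $-1$. At the other lotteries it follows an internal copy of $\pi$. That copy sees the same draws, and receives simulated observations in any round where the two policies act differently. Let $Y'$ be the score of $\pi'$.

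On $E_\iota$, the expected shortfall $\mathbb E(-Y)^+$ is $1/4$ after declining. After entering, it is $1/2$ if $\theta_\iota=+1$ and $0$ otherwise. Thus $\pi'$ improves on $\pi$ by $w_\iota/4$ conditionally on $E_\iota$.

In episodes with several draws, each hidden draw lowers $Y'-Y$ by at most $5/4$. The expected number of hidden draws in such episodes is at most $jmq$. Episodes without a hidden draw have $Y'=Y$. By (7),

$$\mathrm{CVaR}^\star_\tau(r^\circ)-\mathrm{CVaR}^\pi_\tau(r^\circ)\ge\frac1\tau\Big(\frac{m(1-q)}4\sum_\iota w_\iota-\frac54jmq\Big).$$

If $\sum_\iota w_\iota\ge j/2$, the right side is at least $0.0975\,jm/\tau>\epsilon$.

Now draw all signs independently and uniformly. The test never uses a row of a hidden lottery, so the hidden signs remain uniform given its transcript and the planner's output on acceptance. Reversing all of them replaces $\sum_\iota w_\iota$ by $j-\sum_\iota w_\iota$. The planner thus fails with conditional probability at least $1/2$. By (T1), it fails with probability at least $0.99/2$ under some template.

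**Parameters.** For (b), take $j=\lfloor D_0/2\rfloor\ge SH/63$ and $D=2j$. Then (5) holds because $\epsilon\le1/600$. Also $\alpha/(6m)=\alpha j/(72\epsilon\tau)\ge\log_2(2/\delta)$, which gives (6).

For (c), take $j=1$ and $D=\lceil2/\delta\rceil\le3/\delta$. The assumption on $\delta$ gives $D\le D_0$ and (5). Since $j/D\le\delta/2$, condition (6) holds for every $\alpha>0$. □

## D. Technical Lemmas

**Lemma D.1.** *Every $f\ge0$ dominates a tame $\gamma$ with $N(\gamma)=U(f)$.*

*Proof.* For each $(h,s)$, choose a row $z=(h,s,a)$ maximizing $f_z+P_zU^f_{h+1}$. Set $\gamma_z=U_h^f(s)-P_zU^f_{h+1}$, and set $\gamma=0$ at the other actions. Then $0\le\gamma\le f$. Every action $a'$ satisfies $P_{h,s,a'}U^f_{h+1}\le U_h^f(s)$. Backward induction now gives $N_h^\gamma=U_h^f\le1$. □

**Lemma D.2.** *Let $B$ be a set of pairs $(h,s)$, and let $x=600\alpha$. There is a family $\mathcal T_B$ of at most $(34A)^{|B|}$ tame functions $t$, supported on the rows of $B$ and with $N(t)\ge200\alpha$, such that every tame $\gamma$ supported there with $N(\gamma)=x$ dominates a member of $\mathcal T_B$.*

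*Proof.* Fix one action for each pair in $B$, in one of $A^{|B|}$ ways. Among tame functions supported on these rows with $N(\gamma)=x$, take a maximal family with pairwise distances $N(|\gamma-\gamma'|)>x/8$. Comparing volumes in the quotient by the kernel of this seminorm bounds its size by $17^{|B|}$.

Given $\gamma$, choose $\gamma'$ in this family within distance $x/8$, and let $G=\{z:\gamma_z\ge\gamma'_z/2\}$. Outside $G$ we have $\gamma'\le2|\gamma'-\gamma|$, so $N(\gamma'\mathbf 1_G)\ge3x/4$. The function $t=\gamma'\mathbf 1_G/2$ is tame and satisfies $t\le\gamma$ and $N(t)\ge225\alpha$. Let $\mathcal T_B$ consist of all functions obtained in this way. Each $\gamma'$ gives at most $2^{|B|}$ of them. □

**Lemma D.3.** *Let $f$ be a random $[0,1]$-valued function on rows whose restrictions to different steps are independent. Then $U(\mathbb Ef)\le2\,\mathbb EU(f)$.*

*Proof.* For deterministic $f$, define $\kappa_H=0$ and $\kappa_h(s)=\max_a\{f_z+(1-f_z)P_z\kappa_{h+1}\}$. By dynamic programming,

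$$\kappa(f):=\kappa_1(s_1)=\max_\pi\mathbb E_P^\pi\Big[1-\prod_{h<H}(1-f_{z_h})\Big].$$

For $u,y\in[0,1]$ we have $u+(1-u)y\le\min\{1,u+y\}$. Treating $y\ge1/2$ and $y<1/2$ separately also gives $\min\{1,u+2y\}\le2(u+(1-u)y)$. Backward induction yields $\kappa(f)\le U(f)\le2\kappa(f)$.

For random $f$, independence across steps lets the expectation pass through the product along each fixed trajectory. Hence $\kappa(\mathbb Ef)\le\mathbb E\kappa(f)$, and the claim follows. □
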